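\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\diam}{\operatorname{diam}}

\title{Lower bounds for the iterative solution of weak Galerkin Stokes systems with local Schur complement preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
For the consistent singular system of the lowest-order weak Galerkin method for Stokes flow, MINRES and GMRES with the pressure mass matrix as the Schur complement approximation reach a small tolerance $\epsilon$ in $\mathcal{O}(\beta^{-1}\log(1/\epsilon))$ steps, where $\beta$ is the inf-sup constant. We prove worst-case lower bounds, on fine meshes, for all local approximations. These are the symmetric matrices that are uniformly equivalent to the mass matrix and that, or whose inverses, have stencils of diameter tending to zero. If the domain is a triangle or a tetrahedron, every local approximation that keeps the condition number $\mathcal{O}(\beta^{-2})$ needs $c\beta^{-1}\log(1/\epsilon)$ steps, even with an additive coarse space of bounded dimension. On no polygon or polyhedron does a local approximation give mesh-independent superlinear convergence. We also consider general, possibly nonlinear, algorithms made of local operations, boundedly many continuous global reductions, and inexact black-box Poisson solves. When a solve is charged by the number of digits requested, the optimal mesh-independent work on a triangle or a tetrahedron has exact order $\beta^{-1}\log(1/\epsilon)$ for small $\epsilon$.

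\section{Introduction}
\label{SEC:intro}

We are concerned with the linear systems that the lowest-order weak Galerkin (WG) method produces for the Stokes problem
\begin{equation}
-\mu\Delta\V{u}+\nabla p=\V{f}\quad\text{in }\Omega,\qquad
\nabla\cdot\V{u}=0\quad\text{in }\Omega,\qquad
\V{u}=\V{g}\quad\text{on }\partial\Omega,
\label{stokes}
\end{equation}
on a bounded Lipschitz polygon or polyhedron $\Omega\subset\mathbb{R}^d$, $d=2,3$. Such a system is singular, and it is solvable only when the discrete boundary flux vanishes. Huang and Wang \cite{HW} enforce this condition by modifying the right-hand side. They then analyze MINRES and GMRES with block preconditioners made of an exact Poisson solve and the pressure mass matrix. Their bounds decay like powers of $(\sqrt d-\beta)/(\sqrt d+\beta)$, where $\beta$ is the inf-sup constant. Thus $\mathcal{O}(\beta^{-1}\log(1/\epsilon))$ steps suffice for a small tolerance $\epsilon$.

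Our aim is to find out how far a better pressure block can lower this count. A bound on condition numbers would not answer the question, because Krylov methods also profit from clustered eigenvalues. We therefore bound the number of steps itself. We admit every \emph{local} block, that is, every symmetric matrix which is uniformly equivalent to the mass matrix and which, or whose inverse, has a stencil of diameter tending to zero with the mesh size $h$. The stencil may contain a growing number of element layers, and its entries may be tuned to the mesh. Let $\kappa$ bound the condition number of the preconditioned Schur complement, and let $c$ denote an absolute constant. For worst-case consistent right-hand sides and sufficiently fine meshes we prove the following.
\begin{itemize}
\item[(i)] If $\Omega$ is a triangle or a tetrahedron, a small tolerance $\epsilon$ requires at least
\[
\frac{c\,\log(1/\epsilon)}{\beta\,\log(2+\kappa\beta^2)}
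\]
steps, even when a coarse space of bounded dimension is added. The mass matrix has $\kappa\beta^2\le d$. Hence no local block satisfying the same condition number bound improves the count of \cite{HW} by more than an absolute factor.
\item[(ii)] On every polygon and polyhedron, the convergence factor of such a preconditioner is bounded away from zero. This excludes mesh-independent superlinear convergence.
\item[(iii)] On every convex polygon and polyhedron, a local block without a coarse space needs at least $c/(\beta\log(2+\kappa\beta^2))$ steps to reach a certain absolute tolerance.
\end{itemize}
These results assume exact Poisson solves. When the solves are inexact and are charged by the number of digits requested, we remove $\kappa$ from (i) and extend the bound to a general class of nonlinear algorithms.

The source of the bounds is the null vector that makes consistency enforcement necessary. A residual with zero total sum can have a nonzero sum over a small region near a corner. This imbalance can be removed only by a flux through the boundary of the region. At a convex corner, a Poisson solve damps such a flux across length scales faster than mass conservation allows. Moreover, there are too many scales for a bounded number of global corrections to serve them all.

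The effect of the geometry on mass matrix preconditioning has been studied extensively; e.g., see \cite{CO} for elongated domains. Costabel et al.\ \cite{CCDL} showed that corners and edges produce intervals of essential spectrum of the continuous Schur complement, which already points to linear convergence for the mass matrix itself. Recently, Liu \cite{Liu} determined $\beta$ for regular polygons. Dependence on $\beta$ can be reduced with coarse pressure spaces \cite{Dob} or with an additional pressure Poisson solve \cite{SKKM,XXG}. In particular, the continuous norm equivalence of Xin, Xie, and Gong \cite{XXG} is uniform over convex domains. These works concern particular operators, and we know of no earlier lower bound on Stokes iteration counts that covers all local pressure blocks. A negative result in the same spirit is known for multilevel circulant preconditioners \cite{ST}. We use the exponential weights of Combes and Thomas \cite{CT}. The comparison of propagation speed with the decay of the exact solution is familiar from optimization \cite{Nes,Sca}, and the use of the Borsuk--Ulam theorem from nonlinear approximation \cite{DHM}.

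The paper proceeds as follows. Section~\ref{SEC:wg} describes the system and the preconditioners. Section~\ref{SEC:weighted} contains the weighted estimates and the test functions. The lower bounds for MINRES and GMRES are proved in Section~\ref{SEC:krylov} and the bound for general algorithms in Section~\ref{SEC:general}. Section~\ref{SEC:conclusions} gives conclusions.

\section{Weak Galerkin system and local Schur complement approximations}
\label{SEC:wg}

In this section we fix the notation and reduce the study of MINRES and GMRES to a polynomial problem.

Let $\{\mathcal{T}_h\}$ be a shape-regular family of conforming simplicial meshes with $h\to0$. Quasi-uniformity is not needed. The barycenters of an element $K$ and a facet $e$ are $\V{x}_K$ and $\V{x}_e$, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$. A velocity $\V{v}=\{\V{v}^\circ,\V{v}^\partial\}\in\V{V}_h^0$ is constant in each element and on each facet, with $\V{v}^\partial=0$ on $\partial\Omega$. The pressure space $W_h$ consists of the piecewise constants, and $Q_h$ is the $L^2$ projection onto it. The weak gradient is (see \cite[Section 2]{HW})
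\begin{equation}
\nabla_w\V{v}|_K=\sum_{e\subset\partial K}\frac{|e|}{|K|}\,\V{v}_e^\partial\otimes\V{n}_{K,e}
+C_K\Big(\frac1{d+1}\sum_{e\subset\partial K}\V{v}_e^\partial-\V{v}_K^\circ\Big)\otimes(\V{x}-\V{x}_K),
\label{wgrad}
\end{equation}
with $C_K>0$. We put $\en{\V{v}}=\|\nabla_w\V{v}\|$. The weak divergence $D\V{v}\in W_h$ is the trace of the first sum, so that
\begin{equation}
(D\V{v},p)=\sum_{e=K\cap K'}|e|\,(p_K-p_{K'})\,\V{v}_e^\partial\cdot\V{n}_{K,e},\qquad p\in W_h .
\label{jump}
\end{equation}
Let $A$, $B$, and $M$ be the matrices of $(\nabla_w\V{u},\nabla_w\V{v})$, $(D\V{v},p)$, and the pressure inner product. With $\mu$ scaled out, the WG system for \eqref{stokes} is
\begin{equation}
\mathcal{A}\begin{bmatrix}\V{u}_h\\ p_h\end{bmatrix}=\begin{bmatrix}\V{b}_1\\ \V{b}_2\end{bmatrix},
\qquad
\mathcal{A}=\begin{bmatrix}A&-B^T\\-B&0\end{bmatrix}.
\label{system}
\end{equation}
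It is consistent exactly when the entries of $\V{b}_2$ sum to zero. Its Schur complement is $S=BA^{-1}B^T$.

Let $\V{X}_h\subset\V{V}_h^0$ be the subspace on which the second term of \eqref{wgrad} vanishes. We identify it with the Crouzeix--Raviart space \cite{CR}, with $\V{v}(\V{x}_e)=\V{v}_e^\partial$. Then $\nabla_w$ is the elementwise gradient $\nabla_h$ on $\V{X}_h$. The orthogonal complement of $\V{X}_h$ is $\{\V{v}^\partial=0\}$, and $D$ vanishes there. Hence the adjoint $D^*=A^{-1}B^T$ maps into $\V{X}_h$. We have $DD^*=M^{-1}S$ and
\[
|p|_S:=(p^TSp)^{1/2}=\en{D^*p}\le\sqrt d\,\|p\| .
\]
From now on $\beta\le1$ is the inf-sup constant of the divergence on $\Omega$. Interpolation by facet averages preserves the element means of the gradient, and so
\begin{equation}
\text{every } y\in W_h \text{ with zero mean equals } D\V{v} \text{ for some } \V{v}\in\V{X}_h \text{ with } \en{\V{v}}\le\beta^{-1}\|y\| .
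\label{infsup}
\end{equation}

We consider the preconditioners of \cite{HW} with a general symmetric positive definite pressure block,
\begin{equation}
\mathcal{P}_d=\begin{bmatrix}A&0\\0&\hat S\end{bmatrix},\qquad
\mathcal{P}_t=\begin{bmatrix}A&0\\-B&-\hat S\end{bmatrix},\qquad
\hat S^{-1}=\hat S_0^{-1}+Z,\quad \operatorname{rank}Z\le m .
\label{precond}
\end{equation}
The symmetric matrix $\hat S_0$ is assumed to be \emph{local}, which means:
\begin{itemize}
\item[(a)] $c_0^{-1}M\le\hat S_0\le c_0M$ for some $c_0$ independent of $h$;
\item[(b)] either $\hat S_0$ or $\hat S_0^{-1}$ has a zero entry for every pair $K,K'$ with $|\V{x}_K-\V{x}_{K'}|>r_h$, where $r_h\ge2h$ and $r_h\to0$.
\end{itemize}
Let $\Sigma$ be the set of nonzero eigenvalues of $\hat S^{-1}S$, and define
\begin{equation}
\lambda_*=\min\Sigma,\qquad \lambda^*=\lambda_{\max}(\hat S_0^{-1}S),\qquad \kappa=\frac{\lambda^*}{\lambda_*},\qquad
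\E_k=\min_{\substack{q\in\mathbb{P}_k\\ q(0)=1}}\ \max_{\lambda\in\Sigma}|q(\lambda)| .
\label{defs}
\end{equation}
Suppose that $Z\ge0$, as when $m=0$ or when $Z$ is an additive coarse-space correction. Then $\kappa$ is at most the condition number $\max\Sigma/\min\Sigma$, and $\kappa\le c_0^2d/\beta^2$. For $\hat S=M$, Chebyshev polynomials give the estimate underlying \cite[Propositions 4.1 and 4.2]{HW},
\begin{equation}
\E_k\le2\Big(\frac{\sqrt d-\beta}{\sqrt d+\beta}\Big)^k\le 2\exp\big(-2\beta k/\sqrt d\,\big).
\label{upper}
\end{equation}

\begin{lem}
\label{lem:krylov}
Let the initial guess be zero. For every $k$ there is a consistent right-hand side for which MINRES applied to $\mathcal{P}_d^{-1/2}\mathcal{A}\mathcal{P}_d^{-1/2}$ has
\[
\|\V{r}_{2k+1}\|/\|\V{r}_0\|\ge\E_k/3 .
\]
There is also a consistent right-hand side for which the pressure $p^{(k)}$ after $k$ steps of GMRES on $\mathcal{P}_t^{-1}\mathcal{A}$, in any inner product and with or without restarts, has
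\[
|p_h-p^{(k)}|_S/|p_h|_S\ge\E_k .
\]
\end{lem}

\begin{proof}
For a self-adjoint matrix $X$ it is known \cite{GG} that $\max_{\|x\|=1}\min_q\|q(X)x\|=\min_q\|q(X)\|$, where $q$ ranges over the polynomials of a given maximal degree with $q(0)=1$.

Apply this to $\mathcal{P}_d^{-1/2}\mathcal{A}\mathcal{P}_d^{-1/2}$ on its range. Its nonzero eigenvalues are the numbers $\lambda$ with $\lambda^2-\lambda\in\Sigma$, together with the eigenvalue $1$ belonging to $\ker D$. (The latter is omitted in \cite[Lemma 4.3]{HW}, which can affect only the constant in the MINRES bound there.) Let $\delta$ be the worst-case relative residual. Then some $q\in\mathbb{P}_{2k+1}$ with $q(0)=1$ is bounded by $\delta$ on these eigenvalues. Write $q(\lambda)+q(1-\lambda)=\tilde q(\lambda^2-\lambda)$ with $\tilde q\in\mathbb{P}_k$. We have $|\tilde q|\le2\delta$ on $\Sigma$ and $\tilde q(0)\ge1-\delta$. This gives $\E_k\le3\delta$ if $\delta\le1/3$. Otherwise the same inequality follows from $\E_k\le1$.

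The matrix $\mathcal{P}_t^{-1}\mathcal{A}$ is block upper triangular with lower right block $\hat S^{-1}S$. Take $(0,p_h)$ as the exact solution. Then $p_h-p^{(k)}=q(\hat S^{-1}S)p_h$ for some $q\in\mathbb{P}_k$ with $q(0)=1$. On $W_h$ modulo constants, with the norm $|\cdot|_S$, the operator $\hat S^{-1}S$ is self-adjoint and has spectrum $\Sigma$. The cited identity gives the second claim.
\end{proof}

It therefore suffices to bound $\E_k$ from below. Unless stated otherwise, constants $C$, terms $o(1)$ as $h\to0$, and the meaning of ``small $h$'' may depend on $\Omega$, the shape regularity, $c_0$, and the sequence $r_h$. Absolute constants depend on none of these.

\section{Weighted estimates and local violation of consistency}
\label{SEC:weighted}

In this section we show that powers of $\hat S_0^{-1}S$ couple distant scales only weakly. We then construct residuals whose removal requires a stronger coupling.

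A \emph{wedge} is an intersection of two half-spaces with opening $\omega\in(0,\pi)$. Its edge is a point if $d=2$. We fix a wedge $\Gamma\supset\Omega$ whose edge meets $\overline\Omega$, and take a common point as the origin. Such a wedge always exists: use two adjacent facets of the convex hull. Put
\[
\nu=\frac\pi\omega-1>0,\qquad H=\nu+\frac d2,\qquad t=r_h^{1/3},\qquad \xi(\V{x})=\log\max\{|\V{x}|/t,\,1\} .
\]
Let $w$ be the width of $\Omega$, that is, the least thickness of a slab containing it.

\begin{lem}
\label{lem:geometry}
If $\Omega$ is convex, then $\beta\ge c\,w/\diam\Omega$. If $\Omega$ is a simplex, the wedge can be chosen so that $\nu\ge\max\{1,c/\beta\}$. Here $c>0$ is absolute.
\end{lem}

\begin{proof}
Scale so that $\diam\Omega=1$. By John's theorem, $\Omega$ is a translate of $F\hat\Omega$, where $F$ is linear and the convex set $\hat\Omega$ lies between concentric balls of radii $1$ and $d$. Then $\|F\|\,\|F^{-1}\|\le d/w$. Bogovskii's estimate \cite[Section III.3]{Galdi} bounds the inf-sup constant $\hat\beta$ of $\hat\Omega$ below by an absolute constant. The substitution $\V{v}=F\hat{\V{v}}\circ F^{-1}$ preserves the divergence and conjugates the gradient by $F$. Hence $\beta\ge\hat\beta w/d$.

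Now let $\Omega$ be a simplex. Its smallest height $h_\Omega$ is at most $d+1$ times its inradius, so $h_\Omega\le2w$. Let $\V{z}$ be the corresponding vertex and $\lambda$ its barycentric coordinate, with $|\nabla\lambda|=1/h_\Omega$. Let $s$ be the coordinate along a longest edge, measured from one of its endpoints. Then $0\le s\le1$ on $\Omega$, and we choose the endpoint so that $s(\V{z})\ge1/2$. Checking the vertices gives $0\le\lambda\le2s$ on $\Omega$, and both functions vanish at the chosen endpoint.

If $2h_\Omega<1$, the opening of $\{0<\lambda<2s\}$ is the angle between $\nabla\lambda$ and $\nabla\lambda-2\nabla s$, which is at most $\arcsin(2h_\Omega)$. Otherwise we use two facets of $\Omega$ meeting at an acute angle. They exist because the area-weighted normals sum to zero. In both cases $\omega\le\min\{\pi/2,\pi h_\Omega\}$. Thus $\nu\ge1$ and $\nu\ge\pi/(2\omega)\ge1/(4w)\ge c/\beta$.
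\end{proof}

We extend functions in $\V{X}_h$ by zero and recall the consistency estimate \cite{CR}
\begin{equation}
|(\nabla_h\V{v},\sigma)+(\V{v},\nabla\cdot\sigma)|\le Ch\en{\V{v}}\,\|\nabla\sigma\|,\qquad
\V{v}\in\V{X}_h,\quad\sigma\in H^1(\mathbb{R}^d)^{d\times d}.
\label{consistency}
\end{equation}

\begin{lem}
\label{lem:hardy}
For small $h$ and all $\V{v}\in\V{X}_h$,
\[
\|\V{v}\|\le\frac w3\en{\V{v}},\qquad
\Big\|\frac{\V{v}}{\max\{|\V{x}|,t\}}\Big\|\le\Big(\frac1H+o(1)\Big)\en{\V{v}} .
\]
\end{lem}

\begin{proof}
Let $\eta=\sqrt h$, let $\rho_\eta$ be an even nonnegative mollifier supported in the ball of radius $\eta$, and put $\V{v}_\eta=\rho_\eta*\V{v}$. Applying \eqref{consistency} to $\rho_\eta*\sigma$ with $\sigma\in L^2$ gives
\[
\|\nabla\V{v}_\eta\|\le(1+Ch/\eta)\en{\V{v}} .
\]
For $\V{z}\in L^2(\mathbb{R}^d)^d$, the Fourier transform shows that $\sigma=\nabla\Delta^{-1}(\V{z}-\rho_\eta*\V{z})$ satisfies $\|\sigma\|\le\eta\|\V{z}\|$ and $\|\nabla\sigma\|\le2\|\V{z}\|$. Since $(\V{v}-\V{v}_\eta,\V{z})=(\V{v},\nabla\cdot\sigma)$, estimate \eqref{consistency} yields $\|\V{v}-\V{v}_\eta\|\le C\eta\en{\V{v}}$.

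The support of $\V{v}_\eta$ lies in a slab of thickness $w+2\eta$. Hence $\pi\|\V{v}_\eta\|\le(w+2\eta)\|\nabla\V{v}_\eta\|$, which proves the first claim.

The support also lies in a translate $\overline\Gamma+\V{x}_0$ with $|\V{x}_0|\le C\eta$. The first Dirichlet eigenvalue of the spherical section of $\Gamma$ is $\frac\pi\omega(\frac\pi\omega+d-2)$. Adding the radial Hardy constant $(d-2)^2/4$ gives $H^2$, so that
\[
H\,\big\|\V{v}_\eta/|\V{x}-\V{x}_0|\big\|\le\|\nabla\V{v}_\eta\| .
\]
The second claim follows because $|\V{x}-\V{x}_0|\le(1+C\eta/t)\max\{|\V{x}|,t\}$ and $\eta/t\to0$.
\end{proof}

For $\V{v}\in\V{X}_h$ and a real or complex $C^2$ function $\chi$, let $I_h(\chi\V{v})$ be the Crouzeix--Raviart function with facet values $\chi(\V{x}_e)\V{v}(\V{x}_e)$. On each element it is an affine Lagrange interpolant of $\chi\V{v}$. The $W^{1,\infty}$ interpolation estimate and the inverse inequality $|K|^{1/2}\max_K|\V{v}|\le C\|\V{v}\|_K$ give
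\begin{equation}
\|\nabla I_h(\chi\V{v})-\chi(\V{x}_K)\nabla\V{v}-\V{v}\otimes\nabla\chi\|_K
\le Ch\Big(\max_K|\nabla\chi|\,\|\nabla\V{v}\|_K+\max_K|\nabla^2\chi|\,\|\V{v}\|_K\Big).
\label{product}
\end{equation}

\begin{lem}
\label{lem:decay}
Fix $\theta\in(0,1)$ and $C_\psi>0$, and put $\Lambda=5/(1-\theta^2)$. The following holds for all $h$ below a threshold that may also depend on $\theta$ and $C_\psi$. Let $\psi\in C^2(\mathbb{R}^d)$ be real, with
\[
|\nabla\psi|^2+|\nabla^2\psi|\le C_\psi t^{-2},\qquad
\|\V{u}\otimes\nabla\psi\|\le\theta\en{\V{u}}\quad\forall\V{u}\in\V{X}_h .
\]
Let $p\in W_h$, $\V{v}\in\V{X}_h$, and $s\in\mathbb{R}$. Assume that $\psi(\V{x}_e)=0$ on every interior facet across which $p$ jumps, and that $\psi(\V{x}_K)=s$ whenever $D\V{v}|_K\ne0$. Then every polynomial $q$ with $q(0)=1$ and only positive zeros satisfies
\begin{equation}
\big|\big(D\V{v},\,p-q(\hat S_0^{-1}S)p\big)\big|\le e^{-s}\,q(-\Lambda\lambda^*)\,\en{\V{v}}\,|p|_S .
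\label{decay}
\end{equation}
\end{lem}

\begin{proof}
The operator $T=\hat S_0^{-1}M$ is self-adjoint in $L^2$, with spectrum in $[c_0^{-1},c_0]$. Write $\|y\|_T^2=(Ty,y)$ and $X=\hat S_0^{-1}S=TDD^*$. Then
\begin{equation}
\|D\V{u}\|_T^2\le\lambda^*\en{\V{u}}^2,\qquad \beta^2/c_0\le\lambda^*\le c_0d .
\label{Tbound}
\end{equation}
For $z\in\{1,-1,\mathrm{i}\}$ let $\Psi_z\V{u}=I_h(e^{z\psi}\V{u})$. Note that $\Psi_{-1}=\Psi_1^{-1}$. Let $\psi_h$ be the piecewise constant function with values $\psi(\V{x}_K)$, and put $N\V{u}=Q_h(\V{u}\cdot\nabla\psi)$. Since $h/t^2\to0$, estimate \eqref{product} and Lemma~\ref{lem:hardy} give, with remainders measured in $L^2$,
\begin{equation}
e^{-z\psi_h}\nabla_h\Psi_z\V{u}=\nabla_h\V{u}+z\,\V{u}\otimes\nabla\psi+o(1)\en{\V{u}},\qquad
e^{-z\psi_h}D\Psi_z\V{u}=(D+zN)\V{u}+o(1)\en{\V{u}} .
\label{conj}
\end{equation}

We first show that locality implies
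\begin{equation}
\|e^{-z\psi_h}Te^{z\psi_h}-T\|=o(1).
\label{commute}
\end{equation}
Let $\delta=C_\psi^{1/2}r_h/t$, which tends to zero, and group the elements by the integer $j=\lfloor\psi(\V{x}_K)/\delta\rfloor$. By (b), either $T$ or $T^{-1}$ is block tridiagonal for this grouping. On a nonzero block in row $j$ we may replace $\psi_h$ by $\psi_h-j\delta$, which is bounded by $2\delta$ there. Conjugation thus changes each block, and hence the whole operator, by $\mathcal{O}(c_0\delta)$. This proves \eqref{commute}, after inversion in the second case.

Next we bound $N$ in terms of $\lambda^*$ by using the imaginary weight. For real $\V{u}$, \eqref{Tbound}--\eqref{commute} give
\begin{align*}
\|D\V{u}\|_T^2+\|N\V{u}\|_T^2&=\|(D+\mathrm{i}N)\V{u}\|_T^2=\|D\Psi_{\mathrm{i}}\V{u}\|_T^2+o(1)\en{\V{u}}^2\\
&\le\lambda^*\en{\Psi_{\mathrm{i}}\V{u}}^2+o(1)\en{\V{u}}^2\le(2\lambda^*+o(1))\en{\V{u}}^2 .
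\end{align*}
Consequently,
\begin{equation}
\|(D\pm N)\V{u}\|_T^2\le(4\lambda^*+o(1))\en{\V{u}}^2 .
\label{DN}
\end{equation}

Now define $\V{u}_j=\Psi_1D^*X^{j-1}p$ for $j\ge1$. By \eqref{conj},
\begin{align}
(X^{j-1}p,D\Psi_1\V{u}_j)&=(\nabla_h\Psi_{-1}\V{u}_j,\nabla_h\Psi_1\V{u}_j)\notag\\
&=\en{\V{u}_j}^2-\|\V{u}_j\otimes\nabla\psi\|^2+o(1)\en{\V{u}_j}^2
\ge(1-\theta^2-o(1))\en{\V{u}_j}^2 .
\label{coercive}
\end{align}
For $j=1$, formula \eqref{jump} and the assumption on $p$ show that the left side equals $(p,D\V{u}_1)$. Hence $\en{\V{u}_1}\le|p|_S/(1-\theta^2-o(1))$. Furthermore,
\begin{equation}
e^{\psi_h}X^jp=e^{\psi_h}TD\Psi_{-1}\V{u}_j=T(D-N)\V{u}_j+o(1)\en{\V{u}_j}.
\label{Xj}
\end{equation}
From \eqref{conj}, \eqref{DN}, and \eqref{Xj} we obtain
\[
(X^jp,D\Psi_1\V{u}_{j+1})=(e^{\psi_h}X^jp,\,e^{-\psi_h}D\Psi_1\V{u}_{j+1})\le(4\lambda^*+o(1))\en{\V{u}_j}\,\en{\V{u}_{j+1}} .
\]
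None of the $o(1)$ terms depends on $j$. Thus \eqref{coercive} gives $\en{\V{u}_{j+1}}\le\Lambda\lambda^*\en{\V{u}_j}$ for small $h$ and all $j$. Finally, the assumption on $D\V{v}$, together with \eqref{Tbound}, \eqref{DN}, and \eqref{Xj}, yields
\[
|(D\V{v},X^jp)|=e^{-s}|(D\V{v},e^{\psi_h}X^jp)|\le e^{-s}(2\lambda^*+o(1))\en{\V{v}}\,\en{\V{u}_j}
\le e^{-s}(\Lambda\lambda^*)^j\en{\V{v}}\,|p|_S .
\]
The coefficients of $q$ alternate in sign, so summation over $j\ge1$ proves \eqref{decay}.
\end{proof}

The next lemma provides residuals that are globally consistent but unbalanced on each of $n$ shells around the origin.

\begin{lem}
\label{lem:test}
There is $C_1\ge1$, depending only on $\Omega$ and the choice of origin, such that the following holds for small $h$. Let $L\ge4$ and $n\in\mathbb{N}$ satisfy $13\,nL\le\log(1/r_h)$. Then there are linear maps $\V{c}\mapsto y_{\V{c}}$ and $\V{c}\mapsto p_{\V{c}}$ from $\mathbb{R}^n$ to $W_h$ such that, for $|\V{c}|=1$,
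\begin{equation}
(y_{\V{c}},1)=0,\qquad (y_{\V{c}},p_{\V{c}})=e^{-dL/2},\qquad
\sqrt d\,\beta^{-1}\|y_{\V{c}}\|\,\|p_{\V{c}}\|\le C_1 .
\label{test}
\end{equation}
If $y_{\V{c}}|_K\ne0$, then $\xi(\V{x}_K)$ is within $1$ of a positive even multiple of $L$. If $p_{\V{c}}$ jumps across a facet, then $\xi$ is within $1$ of an odd multiple of $L$ on both adjacent elements.
\end{lem}

\begin{proof}
Let $R_j=te^{jL}$. Denote by $U_j$ and $\widetilde U_j$ the unions of the elements with $|\xi(\V{x}_K)-jL|\le1$ and $|\xi(\V{x}_K)-jL|\le L$, respectively. Near the origin $\Omega$ coincides with a cone. Moreover, $R_{4n}\le r_h^{1/39}\to0$ and $h/t\to0$. For small $h$ and $1\le i\le n$, the volumes of $U_{4i-2}$, $U_{4i}$, and $\widetilde U_{4i-2}$ are therefore comparable to $R_{4i-2}^d$, $R_{4i}^d$, and $R_{4i-1}^d$, with constants depending only on that cone. Define
\[
y_{\V{c}}=\sum_{i=1}^nc_iR_{4i-2}^{d/2}\Big(\frac{1_{U_{4i-2}}}{|U_{4i-2}|}-\frac{1_{U_{4i}}}{|U_{4i}|}\Big),\qquad
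p_{\V{c}}=\sum_{i=1}^nc_iR_{4i-1}^{-d/2}\,1_{\widetilde U_{4i-2}} .
\]
The terms of each sum have disjoint supports, so both norms are at most $C|\V{c}|$. The set $\widetilde U_{4i-2}$ contains $U_{4i-2}$ and misses every other $U_j$ with $j$ even. This gives \eqref{test}. The last assertion holds because $\xi$ has Lipschitz constant $1/t$.
\end{proof}

\section{Lower bounds for MINRES/GMRES with local Schur complement preconditioning}
\label{SEC:krylov}

In this section we bound $\E_k$ from below. The preceding lemmas will force any polynomial with positive zeros that equals $1$ at zero and is small on $\Sigma$ to be very large at $-\Lambda\lambda^*$. We begin by converting this into a bound on its degree. Estimating each linear factor separately would lose a factor $\log\kappa$, and Harnack's inequality avoids this loss. We write $\log^+x=\max\{\log x,0\}$.

\begin{lem}
\label{lem:poly}
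Let $0<\epsilon<1$ and $\E_k\le\epsilon$. There is a polynomial $q$ of degree $k$ with only positive zeros, $q(0)=1$, and $|q|\le\epsilon$ on $\Sigma$, such that for all $R,b>0$,
\begin{equation}
q(-R)\ge(2/\epsilon)^b\quad\Longrightarrow\quad
k\ge\frac{b\log(2/\epsilon)}{4+2\log^+\big(R/(\lambda_*b^2)\big)} .
\label{degree}
\end{equation}
\end{lem}

\begin{proof}
Since $\E_0=1$, we have $k\ge1$. Consider the min-max value in \eqref{defs} with $\Sigma$ replaced by $\Sigma+[0,\eta]$. It is nondecreasing in $\eta$ and tends to $1$ as $\eta\to\infty$. It is upper semicontinuous, being an infimum of continuous functions. It is lower semicontinuous for $\eta>0$, because the polynomials in $\mathbb{P}_k$ bounded by $1$ on an interval form a compact set. It is therefore continuous and equals $\epsilon$ for some $\eta\ge0$. Let $q$ be the minimizer for this $\eta$.

By the alternation theorem, $q$ takes the values $\pm\epsilon$ alternately at $k+1$ points of $[\lambda_*,\infty)$. Hence, for every $y\in[-\epsilon,\epsilon]$, all $k$ zeros of $q-y$ lie in $[\lambda_*,\infty)$. Let $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|$ be the Green function of $\mathbb{C}\setminus[-1,1]$. Then
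\[
U(z)=g\big(q(\lambda_*(1-z^2))/\epsilon\big)
\]
is positive and harmonic for $\operatorname{Re}z>0$, and $U(1)=\operatorname{arccosh}(1/\epsilon)\le\ell:=\log(2/\epsilon)$. Harnack's inequality in the half-plane gives $U(z)\le zU(1)$ for real $z\ge1$. Taking $z=\sqrt{1+y/\lambda_*}$ with $y>0$, we get
\[
q(-y)=\frac{\cosh U(z)}{\cosh U(1)}\le e^{(z-1)U(1)}\le\exp\big(\ell\sqrt{y/\lambda_*}\big).
\]
Choose $y=\lambda_*k^2/\ell^2$. Since the zeros of $q$ are positive,
\[
q(-R)\le q(-y)\max\{1,R/y\}^k\le e^k\max\{1,R/y\}^k .
\]
If $q(-R)\ge e^{b\ell}$, then $x=b\ell/k$ satisfies $x\le1+\log^+(R/(\lambda_*b^2))+\log^+x^2$. The inequality $\log^+x^2\le1+x/2$ now gives \eqref{degree}.
\end{proof}

\subsection{General polygons and polyhedra}

Define
\begin{equation}
\gamma(\kappa)=\frac{\nu}{60+8\log^+\big(\kappa(1+\nu)/\nu^3\big)} .
\label{gamma}
\end{equation}

\begin{thm}
\label{thm:main}
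Let $\Omega$ lie in a wedge of opening $\omega<\pi$ whose edge meets $\overline\Omega$, let $\nu=\pi/\omega-1$, and let $\hat S$ be as in \eqref{precond} with $\hat S_0$ local. There is $\epsilon_0>0$, depending only on $\Omega$ and the wedge, and there is $h_0>0$, independent of $Z$, $m$, and $\epsilon$, with the following property. If $h\le h_0$, $0<\epsilon\le\epsilon_0$, and
\begin{equation}
13\Big(1+m\nu\log\frac1\epsilon\Big)\log\frac1\epsilon\le\log\frac1{r_h},
\label{range}
\end{equation}
then $\E_k\le\epsilon$ implies $k\ge\gamma(\kappa)\log(1/\epsilon)$.
\end{thm}

\begin{proof}
Since $\gamma(\kappa)\le\nu$, we may assume $k\le\nu\log(1/\epsilon)$. Put $n=km+1$ and define $L$ by $e^{-dL/2}=2C_1\epsilon$. For $\epsilon_0$ small we have $4\le L\le\log(1/\epsilon)$, so \eqref{range} allows us to use Lemma~\ref{lem:test}. Let $q$ be the polynomial of Lemma~\ref{lem:poly}.

We first eliminate the correction $Z$. The equations
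\[
ZS(\hat S_0^{-1}S)^jp_{\V{c}}=0,\qquad 0\le j<k,
\]
amount to at most $km<n$ linear conditions and have a solution with $|\V{c}|=1$. For $p=p_{\V{c}}$ they imply $q(\hat S_0^{-1}S)p=q(\hat S^{-1}S)p$. Choose $\V{v}$ with $D\V{v}=y_{\V{c}}$ as in \eqref{infsup}. Then $\en{\V{v}}\,|p|_S\le C_1$ by \eqref{test}, and
\begin{equation}
\big|\big(D\V{v},q(\hat S_0^{-1}S)p\big)\big|\le\en{\V{v}}\,|q(\hat S^{-1}S)p|_S\le C_1\epsilon .
\label{small}
\end{equation}

Next we choose the weight. Let $a=(\nu+d)/2$, so that $d/2<a<H$. Take $f\in C^2(\mathbb{R})$ that vanishes on $(-\infty,L]$ and within $1$ of the odd multiples of $L$, and that equals $a(L-3)$ within $1$ of the positive even multiples. The transitions have length $L-2$. We can therefore arrange that $|f'|\le a$ and $|f''|\le Ca$, uniformly in $L$. The function $\psi=f\circ\xi$ satisfies
\[
|\nabla\psi|\le a/\max\{|\V{x}|,t\},\qquad |\nabla^2\psi|\le Ct^{-2}.
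\]
Put $\theta=\sqrt{a/H}$, which exceeds $a/H$. By Lemmas~\ref{lem:hardy} and \ref{lem:test}, the hypotheses of Lemma~\ref{lem:decay} hold for small $h$, with
\[
s=a(L-3),\qquad \Lambda=5(2\nu+d)/\nu\le15(1+\nu)/\nu .
\]

Combining \eqref{decay}, \eqref{test}, and \eqref{small}, we obtain
\[
2C_1\epsilon=(D\V{v},p)\le C_1\big(\epsilon+e^{-a(L-3)}q(-\Lambda\lambda^*)\big).
\]
Since $2a/d=1+\nu/d$ and $d\le3$, it follows for $\epsilon_0$ small that
\[
q(-\Lambda\lambda^*)\ge e^{-3a}\,\epsilon\,(2C_1\epsilon)^{-1-\nu/d}\ge(2/\epsilon)^{\nu/4}.
\]
Now apply \eqref{degree} with $b=\nu/4$ and $R=\Lambda\lambda^*$. This gives
\[
k\ge\frac{\nu\log(2/\epsilon)}{16+8\log^+\big(240\,\kappa(1+\nu)/\nu^3\big)},
\]
and $16+8\log240<60$.
\end{proof}

\begin{cor}
\label{cor:factor}
Suppose that $\kappa\le\bar\kappa$ for all $h$ and that $m=o(\log(1/r_h))$. On every polygon and polyhedron,
\begin{equation}
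\liminf_{h\to0}\E_k\ge e^{-k/\gamma(\bar\kappa)}\qquad\text{for every }k .
\label{linear}
\end{equation}
If $\Omega$ is a triangle or a tetrahedron, then, with an absolute constant $C$,
\begin{equation}
\liminf_{h\to0}\E_k\ge\exp\big(-C\beta k\log(2+\bar\kappa\beta^2)\big)\qquad\text{for every }k .
\label{simplex}
\end{equation}
\end{cor}

\begin{proof}
Suppose that $\E_k\le\delta$ along a sequence $h\to0$, where $0<\delta<1$. Fix $j$ with $\delta^j\le\epsilon_0$. Taking powers of the optimal polynomial gives $\E_{jk}\le\delta^j$, and \eqref{range} holds with $\epsilon=\delta^j$ for small $h$. Theorem~\ref{thm:main} then gives $jk\ge\gamma(\bar\kappa)\,j\log(1/\delta)$, which proves \eqref{linear}. For a simplex, Lemma~\ref{lem:geometry} gives $\nu\ge c/\beta$ and $(1+\nu)/\nu^3\le2\beta^2/c^2$. Inserting these into \eqref{gamma} proves \eqref{simplex}.
\end{proof}

For $\bar\kappa\le d/\beta^2$, the exponents in \eqref{upper} and \eqref{simplex} differ only by an absolute factor. Bound \eqref{linear} rules out mesh-independent superlinear convergence, in particular on the square and the cube used in \cite{HW}. Recall that $\bar\kappa$ exists automatically when $Z\ge0$.

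Theorem~\ref{thm:main} also covers tolerances that decrease with $h$. If $m=0$, condition \eqref{range} reads $\epsilon\ge r_h^{1/13}$. Thus $\E_k\le h$ requires $k\ge\frac1{13}\gamma(\kappa)\log(1/r_h)$ for small $h$. On a simplex, with $r_h=\mathcal{O}(h)$ and $\kappa\le d/\beta^2$, this lower bound has order $\beta^{-1}\log(1/h)$, which again matches \eqref{upper}.

\subsection{Convex domains}

A long rectangle has a small inf-sup constant but no sharp corner. The factor $\beta^{-1}$ is still unavoidable there, now in the initial phase of the iteration.

\begin{thm}
\label{thm:convex}
There are absolute constants $\epsilon_1,c>0$ with the following property. If $\Omega$ is convex, $\hat S=\hat S_0$ is local, and $h$ is small, then
\[
\E_k\le\epsilon_1\quad\Longrightarrow\quad k\ge\frac{c}{\beta\log(2+\kappa\beta^2)} .
\]
\end{thm}

\begin{proof}
Scale so that $\diam\Omega=1$, and let $x_1\in[0,1]$ be the coordinate along a diameter. Let $U$ and $U'$ be the unions of the elements whose barycenters have $x_1\le1/7$ and $x_1\ge6/7$, respectively. For small $h$, each contains a homothetic copy of $\Omega$ with ratio $1/8$. By \eqref{infsup} there is $\V{v}$ with
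\[
D\V{v}=1_U/|U|-1_{U'}/|U'|,\qquad \en{\V{v}}\le\beta^{-1}(2\cdot8^d/|\Omega|)^{1/2}.
\]
Let $\varphi(x_1)$ equal $1$ for $x_1\le3/7$, vanish for $x_1\ge4/7$, and be linear in between. Put $p=Q_h\varphi$. Then $(D\V{v},p)=1$. Apply \eqref{consistency} to $\sigma=\varphi I$, cut off outside a neighborhood of $\Omega$, and use Lemma~\ref{lem:hardy}. This gives $|p|_S\le\frac73w|\Omega|^{1/2}+o(1)$. By Lemma~\ref{lem:geometry}, $\en{\V{v}}\,|p|_S\le C_2$ for small $h$, with an absolute $C_2\ge1$. We set $\epsilon_1=1/(2C_2)$.

Choose a smooth $f$ with $|f'|\le1$ that vanishes near $[3/7,4/7]$ and equals $1/8$ outside $(1/7,6/7)$. By Lemma~\ref{lem:hardy}, Lemma~\ref{lem:decay} applies to $\psi=f(x_1)/w$, with $\theta=1/3$, $\Lambda\le6$, and $s=1/(8w)$. If $\E_k\le\epsilon_1$ and $q$ is the polynomial of Lemma~\ref{lem:poly}, then, as in the proof of Theorem~\ref{thm:main},
\[
1\le C_2\big(\epsilon_1+e^{-1/(8w)}q(-6\lambda^*)\big).
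\]
Hence $q(-6\lambda^*)\ge\epsilon_1e^{1/(8w)}$. By Lemma~\ref{lem:geometry}, there are absolute $c',\beta_0>0$ such that this is at least $(2/\epsilon_1)^{c'/\beta}$ whenever $\beta\le\beta_0$. In that case \eqref{degree} with $b=c'/\beta$ proves the claim. For $\beta>\beta_0$ the claim follows from $k\ge1$ after decreasing $c$.
\end{proof}

\section{Lower bound for general algorithms with inexact Poisson solves}
\label{SEC:general}

In this section we drop the Krylov structure and all assumptions on symmetry and conditioning. Instead, we take into account that systems with $A$ are solved iteratively, as they are in the computations of \cite{HW}.

A \emph{solver} assigns to each $\tau\in(0,1/2]$ a symmetric matrix $G_\tau$ with
\[
(1-\tau)A^{-1}\le G_\tau\le(1+\tau)A^{-1}.
\]
A \emph{local algorithm} stores an arbitrary amount of data on each element, with facet quantities kept on an adjacent element. Initially each element holds its entries of the right-hand side. The algorithm performs a fixed finite sequence of steps of three kinds.
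\begin{itemize}
\item A \emph{local step} replaces the data on each element by an arbitrary function of the data within distance $r_h$ and of the reductions computed so far.
\item A \emph{reduction} computes one real number from all stored data and makes it available everywhere. This number must depend continuously on the right-hand side.
\item A \emph{solve} applies $G_{\tau_j}$ to a stored vector.
\end{itemize}
The functions involved may depend on the mesh in any way, but the number of steps and the tolerances $\tau_j$ are independent of $h$. The output is a stored velocity $\tilde{\V{u}}\in\V{V}_h^0$. The algorithm has \emph{accuracy} $\epsilon$ if
\[
\en{\tilde{\V{u}}-\V{u}_h}\le\epsilon\,\big(\V{b}_1^TA^{-1}\V{b}_1+\V{b}_2^TM^{-1}\V{b}_2\big)^{1/2}
\]
for all small $h$, every solver, and every consistent right-hand side. Its \emph{work} is
\[
\mathcal{W}=\sum_j\log(1/\tau_j).
\]
This is proportional to the total number of digits requested from the solver. Local steps and reductions are free. The consistency enforcement of \cite{HW} is one reduction followed by one local step. MINRES and GMRES with the mass matrix also fit the model: generate the unnormalized Krylov vectors, compute their inner products as reductions, and form the minimizer in a final local step.

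\begin{lem}
\label{lem:solver}
There is an absolute $C_3$ such that, for small $h$, some solver has the following property. The matrix $G_\tau$ couples unknowns of $K$ and $K'$ only if
\[
|\xi(\V{x}_K)-\xi(\V{x}_{K'})|\le C_3H^{-1}\log(1/\tau).
\]
\end{lem}

\begin{proof}
We use a Schwarz iteration on shells. For $i\ge0$, let the $i$th subdomain consist of the elements with $|H\xi(\V{x}_K)-i|\le2$. Let $\V{V}_i\subset\V{V}_h^0$ consist of the velocities that vanish in, and on the boundary of, all other elements. Each element belongs to at most five subdomains.

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$, $\chi=1$ near $0$, and $\sum_{i\in\mathbb{Z}}\chi(\cdot-i)=1$. The functions $\chi_i=\chi(H\xi-i)$, $i\ge0$, form a smooth partition of unity. For $\V{v}\in\V{X}_h$ and small $h$, the functions $I_h(\chi_i\V{v})$ lie in $\V{V}_i$ and sum to $\V{v}$. By \eqref{product} and Lemma~\ref{lem:hardy},
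\[
\sum_i\en{I_h(\chi_i\V{v})}^2\le C\Big(\en{\V{v}}^2+H^2\Big\|\frac{\V{v}}{\max\{|\V{x}|,t\}}\Big\|^2\Big)+o(1)\en{\V{v}}^2\le C'\en{\V{v}}^2,
\]
with absolute $C$ and $C'$. The orthogonal complement of $\V{X}_h$ splits orthogonally element by element. Thus the decomposition $\V{V}_h^0=\sum_i\V{V}_i$ is stable with an absolute constant.

Let $G$ be one fifth of the sum of the exact subspace inverses of $A$. By additive Schwarz theory \cite[Chapter 2]{TW}, $cA^{-1}\le G\le A^{-1}$ with an absolute $c\in(0,1)$. Put
\[
G_\tau=\sum_{j=0}^{J-1}(I-GA)^jG=\big(I-(I-GA)^J\big)A^{-1},\qquad J=\lceil c^{-1}\log(1/\tau)\rceil .
\]
Then $(1-\tau)A^{-1}\le G_\tau\le A^{-1}$. For small $h$, each of $G$ and $GA$ couples only elements whose values of $\xi$ differ by at most $5/H$. The range of $G_\tau$ in $\xi$ is therefore at most $5J/H$.
\end{proof}

\begin{thm}
\label{thm:general}
Let $\Omega$ lie in a wedge of opening $\omega<\pi$ whose edge meets $\overline\Omega$. There is $\epsilon_0>0$, depending only on $\Omega$ and the wedge, such that every local algorithm with accuracy $\epsilon\le\epsilon_0$ has
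\begin{equation}
\mathcal{W}\ge c\,\omega^{-1}\log(1/\epsilon).
\label{work}
\end{equation}
If $\Omega$ is a triangle or a tetrahedron, the infimum $\mathcal{W}(\epsilon)$ of the work over all local algorithms with accuracy $\epsilon$ satisfies
\begin{equation}
c\,\beta^{-1}\log(1/\epsilon)\le\mathcal{W}(\epsilon)\le C\beta^{-1}\log(1/\epsilon)
\label{complexity}
\end{equation}
for all $\epsilon$ below a threshold depending only on $\Omega$. The constants $c$ and $C$ are absolute.
\end{thm}

\begin{proof}
Let $m$ be the number of reductions, and run the algorithm with the solver of Lemma~\ref{lem:solver}. Put $L=C_3\mathcal{W}/H+4$ and $n=m+1$. These numbers do not depend on $h$, so Lemma~\ref{lem:test} applies for small $h$. For $|\V{c}|=1$ consider the consistent right-hand side $\V{b}_1=0$, $\V{b}_2=-My_{\V{c}}$. The reductions define a continuous map from the unit sphere of $\mathbb{R}^{m+1}$ to $\mathbb{R}^m$. By the Borsuk--Ulam theorem, they coincide for some pair $\pm\V{c}$.

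We compare these two runs. Initially their data differ only on the support of $y_{\V{c}}$. Measured in $\xi$, a local step enlarges the set where they differ by at most $r_h/t=o(1)$, and the $j$th solve enlarges it by at most $C_3H^{-1}\log(1/\tau_j)$. Reductions do not enlarge it. The total is less than $L-2$ for small $h$. By Lemma~\ref{lem:test}, the two outputs $\tilde{\V{u}}_\pm$ agree on every facet across which $p_{\V{c}}$ jumps. Hence, by \eqref{jump},
\[
(D\tilde{\V{u}}_+,p_{\V{c}})=(D\tilde{\V{u}}_-,p_{\V{c}}).
\]
The exact velocities satisfy $(D\V{u}_\pm,p_{\V{c}})=\pm e^{-dL/2}$. For one of the two signs, therefore,
\[
e^{-dL/2}\le\sqrt d\,\en{\tilde{\V{u}}_\pm-\V{u}_\pm}\,\|p_{\V{c}}\|\le\sqrt d\,\epsilon\,\|y_{\V{c}}\|\,\|p_{\V{c}}\|\le C_1\epsilon .
\]
For $\epsilon_0$ small this gives $L-4\ge\frac12\log(1/\epsilon)$, and so $\mathcal{W}\ge H\log(1/\epsilon)/(2C_3)$. Since $H\ge\pi/\omega$, we obtain \eqref{work}. The lower bound in \eqref{complexity} follows from Lemma~\ref{lem:geometry}.

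For the upper bound, use MINRES with the preconditioner $\operatorname{diag}(G_{1/2}^{-1},M)$. The nonzero eigenvalues of the preconditioned matrix lie in $[-C,-c\beta^2]\cup[1/2,C]$, with absolute constants \cite{SW}. By the standard two-interval estimate \cite{ESW}, the residual is reduced by a factor $\delta$ in $C\beta^{-1}\log(2/\delta)$ steps. Its norm is equivalent, with absolute constants, to the norm used in the definition of accuracy. By \eqref{infsup}, the velocity error is at most $C\beta^{-1}$ times that norm of the residual. Taking $\delta=\epsilon\beta/C$ and $\epsilon\le\beta/2$ completes the proof.
\end{proof}

\section{Conclusions}
\label{SEC:conclusions}

We have examined how far the iteration bounds of \cite{HW} can be improved by local means. On triangular and tetrahedral domains, the mass matrix is optimal up to an absolute factor among local pressure blocks with $\kappa\le d/\beta^2$, even after corrections of rank $o(\log(1/r_h))$ (Corollary~\ref{cor:factor}). The same corollary excludes mesh-independent superlinear convergence on every polygon and polyhedron when $\kappa$ stays bounded. Theorem~\ref{thm:convex} extends the necessity of the factor $\beta^{-1}$ to all convex polytopes, for uncorrected local blocks with $\kappa=\mathcal{O}(\beta^{-2})$. For inexact Poisson solves, Theorem~\ref{thm:general} determines the order of the optimal work of local algorithms on simplices, and block diagonal MINRES attains it. A further global ingredient, such as the pressure solves in \cite{SKKM,XXG}, is thus needed to do better within these frameworks.

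All of these are worst-case statements on sufficiently fine meshes, and the constants have not been optimized. For exact solves, we do not know whether the factor $\log(2+\kappa\beta^2)$ can be removed. It matters only for blocks that are much worse conditioned than the mass matrix.

\end{document}
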